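\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\sfr}{\mathfrak s}
\newcommand{\End}{\operatorname{End}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\clk}{\mathrm{clk}}
\newcommand{\sk}[1]{\mathsf{#1}}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\title{Exponential Stability of Piecewise Linear Systems Is Undecidable\\ on Open Sets of Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Piecewise quadratic Lyapunov functions prove stability or boundedness for many piecewise affine discrete-time systems, and one may hope that some automatic method succeeds outside a degenerate set of coefficients. We show that none does. We work in dimension $512$, with convex polyhedral cells and possibly discontinuous dynamics. Global exponential stability of piecewise linear systems remains undecidable when we are given a radius within which no perturbation of the matrices and linear tests changes the answer. The same holds for boundedness of the reachable values set when offsets and thresholds are perturbed too. We also obtain an open set of piecewise linear systems whose reachable values sets are bounded, but for which no refinement of the partition carries a piecewise quadratic certificate of this fact.
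\end{abstract}

\section{Introduction}
An analyser which bounds the variables of numerical programs must fail on some inputs, because the problem is undecidable. It is natural to hope that these inputs are exceptional. The constants of a controller are measured or rounded, whereas the classical undecidability proofs need exact relations between constants: a multiplication has to undo an earlier division.

In this paper, we test this hope on loops whose body selects an affine assignment by affine tests, that is, on piecewise affine systems. Adj\'e and Garoche~\cite{AG} bound their reachable values with piecewise quadratic Lyapunov functions. Adj\'e~\cite{Adje} tightens the bounds by policy iteration and suggests repartitioning the state space to make the underlying semidefinite program feasible more often. We ask whether repartitioning, or any other method, can succeed for almost every system.

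With exact coefficients, reachability~\cite{KCG} and stability~\cite{BBKPT,BBKT} are undecidable. Recent results of this kind concern model predictive control~\cite{Lofberg} and polyhedral invariants~\cite{Monniaux}. In the other direction, safety on a compact domain is decidable for systems which tolerate a small noise at every step~\cite{Franzle,AB,Blanc}, and termination of a loop with a single affine assignment can be decided for almost all real coefficients~\cite{NT}. The closest negative results that we know use other notions of robustness. Henzinger and Raskin~\cite{HR} perturb the trajectories of a fixed hybrid automaton. Gra\c ca, Campagnolo and Buescu~\cite{GCB} simulate Turing machines, from prepared initial states, by analytic maps which round to integers. Moore~\cite{Moore} conjectured that universal computation in finite dimension is neither stable nor generic; see~\cite{CR} for obstructions in smooth dynamics.

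The main contribution of the paper is that global exponential stability is undecidable on open sets of coefficients (Th.~\ref{main}). Every entry of every matrix is perturbed independently, so that no zero entry, invariant subspace or inverse pair is preserved. Moreover, stability concerns all trajectories, and not only those which start from the code of a computation. The second contribution is a negative answer to the repartitioning question on an open set of piecewise linear systems (Th.~\ref{nocert}).

The proof uses the fact that a wrong coefficient, unlike noise, is wrong in the same way at each visit. Suitable products of matrices cancel such errors. This idea comes from dynamically corrected quantum gates~\cite{KLV} and self-correcting sequences~\cite{BG}, where an exact external controller chooses the products. Here the perturbed system has to choose them itself. For this we use self-simulation in the manner of G\'acs~\cite{Gacs} and of Durand, Romashchenko and Shen~\cite{DRS}, together with a balancing principle borrowed from dual-rail circuits~\cite{TV}. Self-simulation also takes the place of Hooper's theorem~\cite{Hooper} in the control of arbitrary initial states.

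\subsubsection*{Notations}
Numbers. $[n]=\{1,\ldots,n\}$. The letter $C$ and the symbol $O(\cdot)$ denote constants which depend neither on the input $z$ nor on the level $j$ introduced below.

Matrices. $\norm{\cdot}$ is the maximum norm or the induced matrix norm. $I$ is the identity, the $E_{kl}$ are the matrix units, and $\sfr$ is the space of traceless real $8\times 8$ matrices. Endomorphisms of $\sfr$ are written in a basis of its lattice of integer matrices.

\section{Piecewise affine systems and their perturbations}
\begin{definition}
A \emph{piecewise affine system} on $\rr^d$ is given by a finite binary tree whose internal nodes carry tests $\ell^\intercal x<c$ and whose leaves carry laws $x\mapsto Ax+b$. The state $x_{k+1}$ is the image of $x_k$ by the law of the leaf which $x_k$ selects. The system is \emph{piecewise linear} if all $b$ and $c$ vanish.

An \emph{$\varepsilon$-perturbation} has the same tree, and each entry of each $\ell,c,A,b$ is changed by a real number of modulus less than $\varepsilon$. It is \emph{linear} if all its $b$ and $c$ vanish.
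\end{definition}
For all values of the coefficients, the leaves partition $\rr^d$ into convex polyhedra, each with its own law, as in~\cite{Adje}. The \emph{reachable values set} is the union of the trajectories issued from an initial set $X^0$. An \emph{inductive invariant} is a set which contains $X^0$ and is mapped into itself.

We fix a Turing machine whose halting problem is undecidable.

\begin{theorem}[Stability and boundedness]\label{main}
Let $d=512$. There is a full-dimensional rational polytope $X^0$ with the following property. From an input $z$ of the Turing machine, one can compute a rational piecewise linear system $P_z$, whose tree has a shape independent of $z$, and a rational $\varepsilon_z>0$ such that:
\begin{enumerate}
\item If the machine halts on $z$, there is $C_z$ such that all trajectories of all linear $\varepsilon_z$-perturbations satisfy $\norm{x_k}\le C_z(3/4)^k\norm{x_0}$. Moreover, every $\varepsilon_z$-perturbation has a bounded reachable values set from every bounded initial set.
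\item Otherwise, every $\varepsilon_z$-perturbation satisfies $\norm{x_k}\ge 2^k$ for all $k$ and all $x_0\in X^0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In dimension $512$:
\begin{enumerate}
\item Every sound partial algorithm for the global exponential stability of piecewise linear systems fails to answer on all rational systems in some nonempty open set of piecewise linear systems. The same holds for boundedness from $X^0$ among piecewise affine systems.
\item There is a nonempty open set of piecewise linear systems which are all unstable, although none has a trajectory with $x_k=\lambda x_0\neq0$ for some $k\ge1$ and $\lambda>1$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Repartitioning fails on an open set]\label{nocert}
There are a rational piecewise linear system on $\rr^{512}$ and $\varepsilon>0$ such that every linear $\varepsilon$-perturbation satisfies $\norm{x_k}\le2^{-k}\norm{x_0}$ for all $x_0\in X^0$, and none has a bounded semialgebraic inductive invariant. In particular, for each of them, Problem (PSD) of~\cite{Adje} is infeasible on every finite polyhedral refinement of the partition.
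\end{theorem}

The proofs are completed in Section~\ref{proofs}.

\section{Stack machines}
\subsection{Labels and machines}
We work in $V=\rr^8\otimes\rr^8\otimes\rr^8$. Each of the three \emph{factors} has coordinates $x_0,\ldots,x_7$, and each of its indices $k\in[7]$ is called a \emph{stack}. Let $h(y)=y_{000}$ and let $o$ be the corresponding basis vector. The \emph{value} of stack $k$ of the first factor is $\xi_k(y)=y_{k00}/h(y)$, and similarly in the other factors. An inequality on $\xi_k(y)$ always includes the condition $h(y)\ne0$.

A \emph{label} is a symbol with an invertible matrix acting on one factor. Every label $c$ has a formal inverse $\bar c$, with the inverse matrix. Up to inverses, the labels are the following.
\begin{itemize}
\item In each factor, the \emph{base labels}: the \emph{pushes} $p_{k,s}:x_k\mapsto x_k/16+sx_0/2$ for $k\in[7]$ and $s\in\{0,1\}$, the flip $F:x_1\mapsto-x_1$, and $T_{kl}=I+E_{kl}/100$ for distinct $k,l\in\{0,\ldots,7\}$. The inverses of pushes are \emph{pops}.
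\item In each factor, $T_*=I+E_{10}/(100M)$. The integer $M$ is chosen in Section~\ref{cancel}.
\item Finitely many \emph{free labels}, whose matrices are parameters. One of them, $\nu$, may be any invertible matrix of the first factor. Each of the others is attached to a stack $k$ and may be any invertible map $x_k\mapsto\lambda x_k+\lambda' x_0$.
\end{itemize}
A \emph{realization} $\theta$ is a choice of these parameters. Words are executed from left to right: $\theta(c_1\cdots c_n)=\theta(c_n)\cdots\theta(c_1)$. The inverse word of $w$ is $\bar w$.

Pushes, free labels other than $\nu$, and their inverses are \emph{stack labels}. The others are \emph{factor labels}. A stack label preserves $h$ and changes only the value of its own stack. Two labels are \emph{disjoint} if they belong to different factors, or are stack labels of different stacks. Disjoint labels commute.

Let $K=\{x\in\rr^8\mid |x_k|\le x_0\text{ for }k\in[7]\}$. A \emph{position} is a product of three nonzero vectors of $K$. Positions generate a convex cone $\KK$ on which $\norm y=h(y)$. This cone is full-dimensional, and $o$ is interior to it, being the barycentre of the products of the vectors $(1,\pm1,\ldots,\pm1)$.

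\begin{definition}
A word is \emph{executable} from a position if the three vectors stay in $K$ while it is applied. A word is \emph{legal} if it can be applied to some vector of $V$ in such a way that:
\begin{itemize}
\item before and after each stack label, the value of its stack lies in $[-2,2]$;
\item before each $\nu$ and after each $\bar\nu$, the values of all stacks of the first factor lie in $[-2,2]$.
\end{itemize}
\end{definition}
Executable words will describe the intended trajectories, and legal words the arbitrary ones. The vector in the second definition need not be a product.

\begin{lemma}\label{read}
Suppose that, along a legal word, a pop on stack $k$ is applied to $\theta(w)y$, where $w$ is a nonempty word of pushes on $k$ and $|\xi_k(y)|\le2$. Then this pop is the inverse of the last letter of $w$.
\end{lemma}
\begin{proof}
Pushes preserve $[-2,2]$. A push followed by the wrong pop changes the value by $8$.
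\end{proof}

\begin{definition}
A \emph{machine} is a finite directed graph whose edges, called \emph{rules}, carry labels. Each state has one \emph{instruction}: stop (no rule), a label which is not a pop (one rule), or the test of a stack (two rules, labelled by its two pops).
\end{definition}
We describe machines by programs. Symbols of a finite alphabet are stored as blocks of bits of equal length. A machine which reads something unexpected stops.

\subsection{A balanced interpreter}\label{interp}
A \emph{workspace} consists of a factor $Z$, five \emph{work stacks} $\sk A,\sk R,\sk R',\sk N,\sk C$ of $Z$, and a \emph{spare} factor different from $Z$. We associate with it a machine $U$, the \emph{interpreter}, which depends only on the workspace and on the list of labels. It owns two free labels, $\tab$ on $\sk R$ and $\ini$ on $\sk A$. In addition, every stack has a free label $\clk$, whose application is a \emph{tick}.

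Let $\MM$ be the machine to be simulated, with states $1,\ldots,m$, one of which is initial. The \emph{address} of $q$ is $0^{q-1}10^{m-q}$, and $s_q$ is the word which pushes it on $\sk A$. The \emph{row} of $q$ is $*\,\alpha\,\#\,\alpha'\,\iota$. Here $\iota$ is the instruction of $q$, and $\alpha,\alpha'$ are the addresses, spelled backwards, of the ends of its two rules. They are equal if there is one rule, and arbitrary if there is none. The \emph{table} is the list of rows followed by \$.

The \emph{nominal} realization $\theta_0$ is as follows. The label $\tab$ pushes a bit $0$ and then the table, first row on top. The label $\ini$ pushes a bit $0$ and then the initial address. The label $\clk$ is $x_k\mapsto x_k+x_0/n_0$, where $n_0$ is twice the length of the longest table in use. Thus $\MM$ enters only through parameters, and not through the graph of $U$.

A realization is \emph{admissible} if $\theta(\nu)K\subseteq K$, and if each label $\tab,\ini,\clk$ has a matrix $\theta_0(c)(I+E)$ with $\norm E\le\mu$. The constant $\mu>0$ is small, in particular compared with $1/n_0$.

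A \emph{transfer} moves a word, ended by \$, from a source stack to a target stack. It uses an auxiliary stack and a clock stack. It first pushes a bit $0$ on the clock and \$ on the auxiliary stack. Its first loop moves the word to the auxiliary stack, with one tick per symbol. Its second loop moves it to the target, with one inverse tick per symbol. Both delimiters and the bit on the clock are removed.

The initial state of $U$ applies $\ini$ and leads to the \emph{rest state}. A \emph{pass} goes from the rest state to itself as follows.
\begin{enumerate}
\item Apply $\tab$. Push \$ on $\sk R'$ and on $\sk N$, and a bit $0$ on $\sk C$.
\item Move the rows from $\sk R$ to $\sk R'$, with one tick of $\sk C$ per symbol. At each $*$, pop a symbol $0$ or $1$ from $\sk A$ and remember it until the end of the row. If it is $1$, also copy the rest of the row to $\sk N$.
\item Move the rows back, with one inverse tick per symbol. Remove the \$ from $\sk R'$ and the bit from $\sk C$. Apply $\overline{\tab}$.
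\item Pop an instruction $\iota$ from $\sk N$; stop if there is none or if it is stop. Run the first loop of a transfer from $\sk N$, and stop if another instruction appears. The auxiliary, target and clock stacks depend only on $\iota$ and are disjoint from it. They are in the spare factor if $\iota$ is a factor label of $Z$, and are work stacks otherwise.
\item Execute $\iota$, and let $c$ be the label applied. Push \$ on the target and finish the transfer. During its second loop, apply $\bar c$ before, and $c$ after, each reading of a symbol from the auxiliary stack.
\item Transfer the result to $\sk A$, using work stacks, but write only the address of the end of the rule which was taken.
\end{enumerate}
The factor labels of $Z$ are called \emph{exceptional} for this workspace.

\begin{proposition}\label{sim}
To each rule $a:q\to q'$ of $\MM$, with label $c$, corresponds a pass $\sigma(a)$ with the following properties. We extend $\sigma$ to paths by concatenation. Statements on executability and legality assume that $\theta$ is admissible.
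\begin{enumerate}
\item For every realization, $\theta(\sigma(a))\theta(s_q)=\theta(s_{q'})\theta(c)$. If $a$ is executable from $y$, then $\sigma(a)$ is executable from $\theta(s_q)y$.
\item The pass contains $c$. Its labels other than $c,\bar c$ are stack labels, on work stacks or, if $c$ is exceptional, in the spare factor.
\item (Balance.) Suppose that $c$ is not exceptional. The prefix preceding any rule in $\sigma(a)$ has the matrix of a word of work stack labels, multiplied either by $I$ or by $\theta(c)$. For each rule of $U$, its number of occurrences of either kind depends only on $c$.
\item If $\sigma(w)$ is legal, so is $w$.
\item There is $B_0$ such that a path of $U$ whose subpaths of length at most $B_0$ are legal equals $\sigma(w)$ for a path $w$ of $\MM$, up to at most $B_0$ rules at each end.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sigma(a)$ be the pass which reads the table and the address of $q$, takes the rule $a$, and reads back what it writes.

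(1), (2) The pass removes $s_q$ and writes $s_{q'}$. All its other auxiliary operations are undone, and those which are pending when $c$ or $\bar c$ is applied are disjoint from $c$. This gives the identity. The matrix $\theta(\tab)$ is a map close to a push of $0$, which sends $[-2,2]$ into $[-1,1]$, followed by the exact pushes of the table. A clock starts in $[-1/16,1/16]$ and makes at most $n_0/2$ ticks. Hence the pass is executable. The list of its labels is read off the program.

(3) The label $c$ determines $\iota$ and the outcome of the test, if any. Every address has one $1$ and $m-1$ zeros. So the multiset of symbols of the selected row depends only on $c$, and so does that of the other rows taken together. In each loop, the rules used for a symbol depend only on this symbol, on $c$, on whether its row is selected, and in step 6 on which of the two addresses is being read. Their numbers therefore depend only on $c$. The cancellation of $\bar c$ with $c$ in step 5 gives the two kinds of prefixes.

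(4) At the rest states, multiply the vectors by $\theta(s_q)^{-1}$. By (1), this gives vectors along $w$. Just before and after the execution of $\iota$, the vectors along $\sigma(w)$ differ from them by stack labels disjoint from $c$. These do not change the values constrained at $c$.

(5) Every cycle of $U$ which avoids the rest state lies in one of the loops of the program. Each iteration of this loop applies the same clock label once. The word between two of these ticks has the matrix of a word of stack labels on other stacks. Thus the value of the clock moves in a fixed direction by at least $1/(2n_0)$ per iteration. Since it stays in $[-2,2]$, legal paths avoiding the rest state have bounded length.

Consider now a legal pass. By Lemma~\ref{read} and the description of $\theta(\tab)$ above, it reads the table correctly. It also reads back each symbol that it writes, because the occurrences of $c$ and $\bar c$ between the writing and the reading cancel. This is the purpose of step 5: on a vector which is not a product, a factor label may change the values in other factors. The bit on a clock must be read as $0$, or the machine stops. If the $m$ symbols taken from $\sk A$ do not contain exactly one $1$, step 4 stops. So the pass is some $\sigma(a)$. By Lemma~\ref{read} again, the next pass reads the address of the end of $a$.
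\end{proof}

\section{Cancellation of first-order errors}\label{cancel}
\subsection{Errors and stages}
Suppose that each rule $a$, with label $c$, is given its own matrix $\rho(a)=\theta(c)(I+e_a)$, where the \emph{error} $e_a\in\End(V)$ is arbitrary. Write $w\cdot E=\theta(w)^{-1}E\theta(w)$. To first order, a path $w$ has the matrix $\theta(w)(I+e(w))$, where
\begin{equation}\label{cocycle}
e(ww')=e(w)+w\cdot e(w')\enspace.
\end{equation}

\begin{example}[Why repetition helps]
In one factor, use twice a rule with label $F$ and error $E$. The total error $E+FEF$ has no off-diagonal entry in row or column $1$, whatever $E$ is. Two different rules with label $F$ would give no cancellation. Balance will allow us to treat all rules with the same label as one rule.
\end{example}

A \emph{stage} consists of a workspace and a substitution $c\mapsto c'=ucu'$. We require that $u,u'$ have the matrix $I$ in every realization, that $u$ is empty when $c$ is a pop, and that, for admissible $\theta$, $c'$ is executable wherever $c$ is.

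Given a machine $U'$, let $\MM$ be obtained by replacing each rule by a path labelled $c'$. A new pop is a test whose other outcome leads to stop. The interpreter $U$ of $\MM$ then simulates $U'$. We again write $\sigma$ for the resulting map from rules of $U'$ to paths of $U$. It satisfies assertions 1, 4 and 5 of Prop.~\ref{sim}. Errors of $U$ induce errors of $U'$ by the linear map $e'_a=s_q\cdot e(\sigma(a))$.

A family of errors is \emph{harmless} if, for the rules $a:q\to q'$ with label $c$, it has the form
\begin{equation}\label{harmless}
e_a=\lambda_aI+(\gamma_q-c\cdot\gamma_{q'})+\pi_c\enspace,
\end{equation}
where $(\theta(c)\pi_c)_c$ is a tangent vector to the set of realizations. The three terms represent a scalar factor, a change of coordinates at each state, and a change of the free parameters. Stages preserve harmless errors: the second term telescopes in~\eqref{cocycle}, and for the third we differentiate Prop.~\ref{sim}(1).

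\begin{lemma}\label{shared}
Fix a stage. Let $W^-\subseteq W^+\subseteq\End(V)$ be subspaces invariant under the non-exceptional labels, and suppose that the work stack labels act trivially on $W=W^+/W^-$. Suppose that $e_a\in W^+$ for all rules with a non-exceptional label.

Then there are $\hat e_c\in W$, extended to words by~\eqref{cocycle}, such that a rule of $U'$ with label $c$ receives the error $\hat e(c')$ modulo $W^-$, provided that $c'$ has no exceptional label. Moreover, $\hat e_c=0$ if the rules labelled by $c$, by $\bar c$ or by work stack labels have their errors in $W^-$.
\end{lemma}
\begin{proof}
By~\eqref{cocycle} and Prop.~\ref{sim}(3), the error of a pass is $\sum_b n_be_b+c\cdot\sum_bn'_be_b$ modulo $W^-$, where the counts $n_b,n'_b$ depend only on $c$. This defines $\hat e_c$. The words $s_q$ act trivially on $W$. The last claim follows from Prop.~\ref{sim}(2).
\end{proof}

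\subsection{Correcting loops}
Fix a factor $Y$. A \emph{frame} is a word in the base labels of $Y$, in $T_*$ and in their inverses, which is executable from every position. An example is the contraction $\kappa=p_{1,0}\cdots p_{7,0}$. We denote by $\phi(g)\in\End(\sfr)$ the action $E\mapsto g\cdot E$.

\begin{proposition}\label{frames}
Every positive integer has a multiple $M$ for which the following hold.
\begin{enumerate}
\item Every endomorphism of $\sfr$ with entries in $\zz[1/M]$ is a finite sum of maps $\phi(g)$, where the $g$ are frames.
\item There are frames $g_n$ and integers $m_n$ with $\sum_n m_n=1$ and $\sum_n m_n\phi(g_n)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}In appendix.\end{proof}

\begin{proposition}[Rigidity]\label{rigid}
There are finitely many frames with matrix $I$, containing neither $T_*$ nor $\bar T_*$, with the following property. If errors $\hat e_c\in\sfr$ of the base labels and their inverses give the error $0$ to all these frames, then $\hat e_c=v-c\cdot v$ for some $v\in\sfr$.
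\end{proposition}
\begin{proof}In appendix.\end{proof}

We take for $M$ a multiple of $100$ and of the denominators of the rational matrices $\beta$ and $\beta'$ below, which do not depend on $M$.

A \emph{$Y$-loop} is a word with matrix $I$ in every realization, whose labels in $Y$ form a word executable from every position when $\theta$ is admissible. In the next two lemmas, the labels have errors $\hat e_c$ in a space $W$ on which the frames of $Y$ act as on a direct sum of copies of $\sfr$. The words constructed do not depend on these errors.

\begin{lemma}\label{loops}
Let $u_1,\ldots,u_n$ be $Y$-loops and let $\Phi_1,\ldots,\Phi_n\in\End(\sfr)$ have entries in $\zz[1/M]$. There is a $Y$-loop, made of copies of the $u_i$, of frames of $Y$ and of their inverses, whose error is $\sum_i\Phi_i\hat e(u_i)$.
\end{lemma}
\begin{proof}
Errors of loops add under concatenation, and $\hat e(gu\bar g)=\hat e(g\bar g)+g\cdot\hat e(u)$. Write $-I=\sum_n\phi(g_n)$, and let $N(u)$ be the concatenation of the $g_nu\bar g_n$. Its error is $\Omega-\hat e(u)$, where $\Omega$ is the error of $N(\emptyset)$. Hence $u^-=N(uN(\emptyset))$ has the error $-\hat e(u)$, and $gu\bar g\,(g\bar g)^-$ has the error $\phi(g)\hat e(u)$. We conclude by Prop.~\ref{frames}(1).
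\end{proof}

\begin{lemma}[Averaging over $Y$]\label{average}
Let $v=\sum_nm_n\hat e(g_n)$, with $g_n,m_n$ as in Prop.~\ref{frames}(2). For each label $c$ outside $Y$ which acts on $W$, there is a $Y$-loop $u$ such that $cu$ is executable wherever $c$ is, and $\hat e(cu)=v-c\cdot v$. Outside $Y$, it uses only $c$ and $\bar c$.
\end{lemma}
\begin{proof}
A frame $g$ of $Y$ commutes with $c$, so~\eqref{cocycle} gives
\[
\hat e(\bar cgc\bar g)-\hat e(\bar cc)-\hat e(g\bar g)=(\bar c-1)\cdot\hat e(g)+(g-1)\cdot(\bar c\cdot\hat e_c)\enspace.
\]
Sum over the $g_n$ with the weights $m_n$. Lemma~\ref{loops} provides $u$ with $\hat e(u)=\bar c\cdot v-v-\bar c\cdot\hat e_c$, and then $\hat e_c+c\cdot\hat e(u)=v-c\cdot v$. Outside $Y$, the word $u$ is a repetition of $\bar cc$, which is executable after $c$.
\end{proof}

\subsection{The correcting stages}
\begin{proposition}\label{correct}
There is a finite sequence of stages such that, for every realization, the composition of their maps on errors has only harmless values. The number of stages and their workspaces do not depend on the list of free labels. If $\Gamma\ge2$ bounds the matrices of all labels, the terms of~\eqref{harmless} can be chosen of norm at most $\Gamma^C\max_a\norm{e_a}$.
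\end{proposition}
\begin{proof}
Splitting the matrices of each factor into scalar and traceless parts gives $\End(V)=\bigoplus_S\sfr_S$, where $S$ ranges over the sets of factors. All labels preserve this decomposition, and so do all stages. Errors in $\sfr_\emptyset$ are scalar. Since harmless errors remain harmless, it suffices to treat errors in one $\sfr_S$, and we may subtract harmless errors at any time. Labels which we do not mention are left unchanged by the substitution.

We need a filtration of $\sfr$. Order a basis as follows: the $E_{k0}$, then the $E_{kl}$ with distinct $k,l\ge1$, then traceless diagonal matrices, then the $E_{0k}$. The span of each initial segment is invariant under stack labels. On each successive quotient, the labels of all but at most two stacks act trivially. This leaves five stacks for a workspace.

\emph{Case $|S|\ge2$.} Take distinct $X,Y\in S$ and let $Z$ be the third factor. Filter $\sfr_S$ by the above filtration in $Z$; if $Z\notin S$, use a single step. We go down this filtration. Suppose that all errors, except those of the factor labels of $Z$, lie in a term $W^+$, and let $W^-$ be the next term. Choose work stacks of $Z$ which act trivially on $W^+/W^-$, so that Lemma~\ref{shared} applies.

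A first stage averages over $Y$ all non-exceptional labels outside $Y$. Their errors become $v-c\cdot v$ modulo $W^-$. We lift $v$ to $W^+$ and subtract the harmless error $v-c\cdot v$ from all rules. These labels now have errors in $W^-$, and those of $Y$ still have errors in $W^+$. A second stage averages the labels of $Y$ over $X$. This time $v=0$, by the last claim of Lemma~\ref{shared}. So all non-exceptional errors lie in $W^-$.

At the bottom of the filtration, only the factor labels of $Z$ have nonzero errors. We now go down the filtration in $X$, with workspaces in $X$, and average these labels over $Y$. Again $v=0$, so their errors descend one term at each stage. The errors of all other labels stay zero by Prop.~\ref{sim}(2).

\emph{Case $S=\{Y\}$.} Let $X,Z$ be the other factors. Their labels act trivially on $W=\sfr_S$, so averaging over $Y$ gives them the error $0$. We average the non-exceptional ones with a workspace in $Z$. All further stages have a workspace in $X$ with spare factor $Z$, and the first of them averages the factor labels of $Z$. From then on all errors outside $Y$ stay zero, by Prop.~\ref{sim}(2).

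Next we treat the base labels of $Y$ and their inverses. Let $\Delta$ map their errors to the errors of the frames of Prop.~\ref{rigid}. Choose a rational matrix $\beta$ with $\Delta\beta\Delta=\Delta$. By Lemma~\ref{loops}, we can append to $c$ a loop with error $-\bar c\cdot(\beta\Delta\hat e)_c$. The new errors $\hat e-\beta\Delta\hat e$ lie in the kernel of $\Delta$. They have the form $v-c\cdot v$, which we subtract from all rules.

A last stage treats the remaining labels of $Y$. The base labels now have no error.
\begin{itemize}
\item The loop $\kappa T_*^M\bar T_{10}\bar\kappa$ has the error $\phi(\kappa)\sum_{i<M}\phi(T_*)^i\hat e_{T_*}$. Since $\phi(T_*)$ is unipotent, the sum has determinant $M^{63}$, and the whole operator is invertible over $\zz[1/M]$. So we can put before $T_*$ a loop with error $-\hat e_{T_*}$. We do the same for $\bar T_*$.
\item Let $c$ be one of $\tab,\ini,\clk$, on stack $k$, and let $f=\hat e(c\bar c)$. Let $g$ range over the pushes on the other stacks of $Y$. The loops $\kappa c\bar c\bar\kappa$ and $\kappa cg\bar c\bar g\bar\kappa$ have the errors $\kappa\cdot f$ and $\kappa\cdot((1-g)\cdot\hat e_c+g\cdot f)$. Hence $f$ and each $(1-g)\cdot\hat e_c$ are errors of loops.

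Let $\Delta'E=((1-g)\cdot E)_g$ and choose a rational $\beta'$ with $\Delta'\beta'\Delta'=\Delta'$. Put before $c$ a loop $u$ with error $-\beta'\Delta'\hat e_c$, and after $\bar c$ a loop with error $-\hat e(u)-f$. The two new words are inverse to first order. The new error of $c$ commutes with all $g$, hence with $E_{ll}$ and $E_{l0}$ for $l\notin\{0,k\}$. So it lies in the span of $I,E_{k0},E_{kk}$, and is a scalar plus a change of the parameters of $c$.
\item If $\nu$ belongs to $Y$, put after $\bar\nu$ a loop with error $-\hat e(\nu\bar\nu)$. What remains is a change of the parameter $\theta(\nu)$.
\end{itemize}
None of the substitutions depends on $\theta$. If the lifts are made by fixed linear sections, all the harmless terms are linear in the initial errors, with coefficients polynomial in the matrices of the labels. This gives the bound.
\end{proof}

\section{Self-simulation}
\subsection{Closing the cycle}
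Number the stages of Prop.~\ref{correct} from $1$ to $r-1$, and let $U_1,\ldots,U_{r-1}$ be their interpreters. Let $U_0=U_r$ be one more interpreter, modified so that each pass begins with $\nu\bar\nu$. Assertions 1, 4 and 5 of Prop.~\ref{sim} still hold for it. For $1\le i<r$, the table of $U_i$ describes $U_{i+1}$ after the substitution of stage $i$. There is no circularity. The number $r$ determines the list of labels, this list determines the graphs, and the graphs determine the tables and $n_0$.

It remains to define the table of $U_0$. We store a configuration of the Turing machine on two stacks of the first factor, with bottom markers and with the state on top. Let \textsc{Step} be an acyclic machine which reads the top of these stacks and stops if the state is halting. Otherwise it performs one transition and pushes the name of the branch that it followed on a third stack of this factor. Let \textsc{Undo} pop such a name and follow the corresponding branch backwards. The table of $U_0$ describes $U_1$ with \textsc{Step} inserted after each $\nu$, and \textsc{Undo} before each $\bar\nu$.

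The nominal matrix $\theta_0(\nu)$ is $\kappa$ followed by the pushes of the initial configuration on the input $z$. Nothing else depends on $z$. Let $\Gamma\ge2$ be an integer, computed from $z$, which bounds the nominal matrices of all labels. Let $J\le\infty$ be the halting time, and for $j<J$ let $\tau_j$ be the branch of \textsc{Step} taken at time $j$.

A realization is \emph{near-nominal} if each of $\tab,\ini,\clk,\nu$ has a matrix $\theta_0(c)(I+E)$ with $\norm E\le\mu$. For $j\le J$, let $\theta^{(j)}$ agree with $\theta$ except that $\theta^{(j)}(\nu)=\theta(\nu\tau_0\cdots\tau_{j-1})$. This matrix is a map close to $\kappa$ followed by the exact pushes of the $j$-th configuration and of its history. In particular, $\theta^{(j)}$ is admissible.

\begin{proposition}\label{self}
There are a constant $B$, words of pushes $s_q$ indexed by the states of $U_0$, and, for $j<J$, maps $\sigma_j$ from rules of $U_0$ to paths of length at most $B$ from the rest state of $U_0$ to itself, such that for every near-nominal $\theta$:
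\begin{enumerate}
\item $\theta^{(j)}(\sigma_j(a))\theta(s_q)=\theta(s_{q'})\theta^{(j+1)}(a)$ for each rule $a:q\to q'$.
\item If $\sigma_j(w)$ is legal for $\theta^{(j)}$, then $w$ is legal for $\theta^{(j+1)}$.
\item Let $w$ be a path whose subpaths of length at most $B$ are legal for $\theta^{(j)}$. If $j<J$, then $w=\sigma_j(w')$ for a path $w'$, up to at most $B$ rules at each end. If $j=J$, then $w$ has length at most $B$.
\item If $J=\infty$, there is a path $\omega$ of length at most $B$, from the initial state $q_0$ to the rest state, such that $w_\infty=\omega\,\sigma_0(\omega)\,\sigma_0\sigma_1(\omega)\cdots$ is executable for $\theta$ from every position.
\end{enumerate}
\end{proposition}
\begin{proof}
Compose the $r$ simulations, using in the first one the paths $\nu\tau_j$ and $\bar\tau_j\bar\nu$ for the labels $\nu$ and $\bar\nu$. Assertions 1 and 2 follow from Prop.~\ref{sim}; note that legality constrains $\nu$ only before it and $\bar\nu$ only after it. Executability is preserved as in Prop.~\ref{sim}(1).

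(3) Along a path legal for $\theta^{(j)}$, the label $\nu$ first sends the values of the first factor from $[-2,2]^7$ into $[-1,1]^7$, and then pushes the $j$-th configuration. By Lemma~\ref{read}, the following \textsc{Step} takes the branch $\tau_j$ if $j<J$, and stops if $j=J$. The inverse of a legal word is legal. Hence an \textsc{Undo} followed by $\bar\nu$ takes the branch $\bar\tau_j$ if $j<J$, and is impossible if $j=J$.

For $j<J$, we now apply Prop.~\ref{sim}(5) to the $r$ interpreters in turn. Prop.~\ref{sim}(4) supplies the legality of the short subpaths needed at each step, if $B$ is large enough. For $j=J$, the decoded path of $U_1$ contains neither $\nu$ nor $\bar\nu$, and it can still be decoded up to $U_r$. If $w$ is long, the result contains a pass of $U_r$, hence a label $\nu$. By Prop.~\ref{sim}(2), so does the path of $U_1$, a contradiction.

(4) The label $\ini$ of $U_i$ is a map preserving $K$, followed by the pushes of the address of the initial state of $U_{i+1}$. Let $\omega$ consist of the initial rule of $U_0$, followed by the simulations of the initial rules of $U_1,\ldots,U_{r-1}$. It takes every position to $\theta(s_{q_0})y$ for some position $y$. From there $\sigma_0(\omega)$ is executable, and we continue by induction.
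\end{proof}

\subsection{Convergence}
We now give arbitrary small errors to the rules of $U_0$. Choose $r_0>0$ such that $\KK$ contains the ball of radius $2r_0$ around $o$. We take $\mu$ small compared with $r_0$.

\begin{proposition}\label{robust}
There is a constant $L$ such that the following holds whenever $\rho(a)=\theta_0(a)(I+e_a)$ with $\norm{e_a}\le\Gamma^{-L}$ for all rules of $U_0$.
\begin{enumerate}
\item Suppose that $J<\infty$. If a path $a_0\cdots a_{n-1}$ carries nonzero vectors with $y_{i+1}=\rho(a_i)y_i$ and $\norm{y_i}\le\frac74h(y_i)$ for all $i$, then $n$ is bounded by a number $n_z$ which depends only on $z$.
\item Suppose that $J=\infty$. If $\norm{y-o}\le r_0$, then $\norm{\rho(w)y}\le\frac54h(\rho(w)y)$ for every prefix $w$ of $w_\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Renormalization.} Put $\rho_0=\rho$. Suppose that $j<J$ and that $\rho_j$ has errors of norm at most $\delta_j$ with respect to a realization $\theta_j$, whose matrices are bounded by $\Gamma^{C(j+1)}$. Let $\theta_j^+$ be $\theta_j$ with $\nu$ replaced by $\nu\tau_j$. Expanding a product of at most $B$ matrices gives
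\[
\theta_0(s_{q'})^{-1}\rho_j(\sigma_j(a))\theta_0(s_q)=\theta_j^+(a)\bigl(I+e'_a+O(\Gamma^{C(j+1)}\delta_j^2)\bigr)\enspace.
\]
Whatever errors the first simulation induces in $U_1$, Prop.~\ref{correct} shows that $e'$ has the form~\eqref{harmless}, with terms of norm at most $\Gamma^{C(j+1)}\delta_j$. Put $H^j_q=\theta_0(s_q)(I-\gamma_q)$, let $\theta_{j+1}$ be $\theta_j^+$ with its parameters changed according to $\pi$, and define $\rho_{j+1}$ by
\begin{equation}\label{renorm}
\rho_j(\sigma_j(a))H^j_q=(1+\lambda_a)H^j_{q'}\rho_{j+1}(a)\enspace.
\end{equation}
All first-order terms cancel, so $\delta_{j+1}\le\Gamma^{C(j+1)}\delta_j^2$. For large $L$, induction gives $\delta_j\le\Gamma^{-2^{j-1}L}$. In particular, $\sum_j\Gamma^{C(j+1)^2}\delta_j$ is as small as we wish.

Each step multiplies the matrices of $\tab,\ini,\clk,\nu$ on the right by $I+O(\Gamma^{C(j+1)}\delta_j)$. The products of these corrections stay close to $I$, which justifies the bound on $\theta_j$. They converge, or are finite if $J<\infty$. Applied to $\theta_0$, they define a near-nominal $\theta$ such that
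\begin{equation}\label{close}
\norm{\rho_j(a)-\theta^{(j)}(a)}\le\Gamma^{C(j+1)}\delta_j\enspace,\qquad\norm{H^j_q-\theta(s_q)}\le\Gamma^{C(j+1)}\delta_j\enspace,
\end{equation}
where from now on $\delta_j=\Gamma^{-2^{j-1}L}$.

\emph{Shadowing.} Let $w$ be a path of length at most $B$, let $j\le J$, and let $u$ be a prefix of $\sigma_0\cdots\sigma_{j-1}(w)$. We can write
\[
u=\sigma_0\cdots\sigma_{j-1}(u_j)\;\cdots\;\sigma_0(u_1)\;u_0
\]
with paths $u_i$ of length at most $B$. Let $H=H^0\cdots H^{j-1}$, each matrix being taken at the appropriate starting state, and let $\hat H$ be the corresponding product of matrices $\theta(s_q)$. Neither depends on $u$. By~\eqref{renorm}, $\rho(u)H$ is a positive multiple of
\[
\rho_0(u_0)H^0\rho_1(u_1)H^1\cdots H^{j-1}\rho_j(u_j)\enspace,
\]
where the $H^i$ are now taken at the intermediate states. Replace each term by its approximation~\eqref{close} and move the errors to the left. The error of level $i$ is conjugated by terms of level at most $i$, so it stays below $\Gamma^{C(i+1)^2}\delta_i$. With Prop.~\ref{self}(1), we obtain
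\begin{equation}\label{shadow}
\rho(u)H=\lambda\,(I+E)\,\theta(u)\hat H\enspace,\qquad\lambda>0,\quad\norm E\le\mu\enspace.
\end{equation}

(1) Let $w_0$ be the given path. Suppose that we have a path $w_j$ such that $\sigma_0\cdots\sigma_{j-1}(w_j)$ is a subpath of $w_0$. Let $w$ be a subpath of $w_j$ of length at most $B$, and let $y$ be the vector at the beginning of its image in $w_0$. Apply~\eqref{shadow} to $H^{-1}y$. All the vectors $\theta(u)\hat HH^{-1}y$ are nonzero and satisfy $\norm\cdot\le2h(\cdot)$. Thus the image of $w$ is legal for $\theta$, and $w$ is legal for $\theta^{(j)}$ by Prop.~\ref{self}(2). If $j<J$, Prop.~\ref{self}(3) gives $w_{j+1}$ with $|w_j|\le B|w_{j+1}|+2B$. It also gives $|w_J|\le B$. This bounds $|w_0|$.

(2) A prefix $w$ of $w_\infty$ consists of its first $j$ blocks, followed by a prefix $u$ of $\sigma_0\cdots\sigma_{j-1}(\omega)$. By~\eqref{renorm}, $\rho(w)$ is a positive multiple of
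\[
\rho(u)H\;\bigl[(H^{j-1}_{q_0})^{-1}\rho_{j-1}(\omega)\bigr]\cdots\bigl[(H^0_{q_0})^{-1}\rho_0(\omega)\bigr]\enspace.
\]
We use~\eqref{shadow} for $\rho(u)H$, and move the errors of the brackets to the right with the same estimate. This gives $\rho(w)=\lambda(I+E)\theta(w)(I+E')$ with $\lambda>0$ and $\norm E,\norm{E'}\le\mu$. The vector $(I+E')y$ lies in $\KK$, so it is a sum of positions. By Prop.~\ref{self}(4), its image under $\theta(w)$ lies in $\KK$, where the norm equals $h$. The claim follows.
\end{proof}

\section{Proofs of the main results}\label{proofs}
\subsection{The system}
We store the state of $U_0$ on top of the first stack. Choose invertible rational maps $G_q:x_1\mapsto\lambda x_1+\lambda_qx_0$ of the first factor, one for each state, which send $[-2,2]$ to pairwise disjoint intervals. The tree of $P_z$ first tests whether $h(x)<0$.

If $h(x)\ge0$, it compares the value of the first stack with thresholds lying strictly between these intervals, and so selects a state $q$. Put $y=G_q^{-1}x$. If $q$ tests a stack $k$, the tree compares $\xi_k(y)$ with $1/4$ and selects the pop of $0$ or of $1$ accordingly. All these comparisons are linear after multiplication by $h$. Unless $q$ is a stop state, we now have a rule $a:q\to q'$. The tree checks one by one the linear inequalities which express
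\begin{equation}\label{cell}
\norm y<\tfrac32h(y)\enspace,\qquad\norm{\theta_0(a)y}<\tfrac32h(\theta_0(a)y)\enspace.
\end{equation}
If they all hold, we reach the \emph{active} leaf of $a$, whose matrix is $A_a=gG_{q'}\theta_0(a)G_q^{-1}$. The gain $g$ is a fixed power of $\Gamma$ such that $\norm{A_a^{-1}}\le1/4$. Each rule has exactly one leaf.

If $h(x)<0$, the tree checks the inequalities which express $\norm x<-2h(x)$. If they all hold, we reach the \emph{absorbing} leaf, whose law is $x\mapsto\frac12h(x)o$.

After a failed check or a stop state, the tree tests the signs of all coordinates. The resulting \emph{discarding} leaf, with sign vector $s$, has the law $x\mapsto-(s^\intercal x)o$.

Let $X^0=G_{q_0}\{y\mid\norm{y-n_1o}\le1\}$ and $\varepsilon_z=\Gamma^{-L'}$, where $n_1$ and $L'$ are large integer constants. Consider an $\varepsilon_z$-perturbation, with active matrices $\tilde A_a$. Then $\norm{\tilde A_a^{-1}}\le1/2$, and Prop.~\ref{robust} applies to $\rho(a)=g^{-1}G_{q'}^{-1}\tilde A_aG_q$. For $\norm x\ge1$, the perturbation changes the tests and the laws by $O(\varepsilon_z)\norm x$. This is negligible compared with $\Gamma^{-C}\norm x$, hence with both norms in~\eqref{cell}.

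\subsection{Stability and invariants}
\begin{proof}[Proof of Th.~\ref{main}]
(1) Suppose that $\norm{x_0}\ge1$ and that $x_0,\ldots,x_{n-1}$ select the active leaves of $a_0,\ldots,a_{n-1}$. All these states have norm at least $1$. Their rules form a path, by~\eqref{cell} and because the intervals attached to the states are disjoint.

To remove the offsets, put $\bar x_n=x_n$ and $\bar x_i=\tilde A_{a_i}^{-1}\bar x_{i+1}$. Backward induction gives $\norm{\bar x_i-x_i}\le\varepsilon_z$. Let $q(i)$ be the $i$-th state of the path. By~\eqref{cell}, the vectors $y_i=g^{-i}G_{q(i)}^{-1}\bar x_i$ satisfy the assumptions of Prop.~\ref{robust}(1). Hence $n\le n_z$.

Let $D=\{x\mid\norm x\le-\frac32h(x)\}$ and let $\norm x\ge1$. If $x$ selects a discarding leaf, then $s^\intercal x\ge\norm x/2$. If it selects the absorbing leaf, then $-h(x)\ge\norm x/3$. In both cases its image lies in $D$. If $x\in D$, it selects the absorbing leaf, and its image has norm at most $\frac34\norm x$.

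Thus, in any excursion outside the unit ball, the norm is multiplied by at most $3/4$ at every step after the first $n_z+1$. All laws have bounded coefficients, so bounded initial sets have bounded reachable values sets. For a linear perturbation, homogeneity removes the condition $\norm x\ge1$, and we get the exponential bound.

(2) Let $x_0\in X^0$, and suppose that its first $k$ leaves are those of a prefix $w$ of $w_\infty$. Then $x_k=\tilde A_{a_{k-1}}\cdots\tilde A_{a_0}(x_0+b)$, where the offsets, pulled back to time $0$, give $\norm b\le\varepsilon_z$. For large $n_1$, the vector $n_1^{-1}G_{q_0}^{-1}(x_0+b)$ is within $r_0$ of $o$. Apply Prop.~\ref{robust}(2) to $w$ and to $wa$, where $a$ is the next rule. It shows that~\eqref{cell} holds with a margin. So do the comparisons which select the state. If $a$ is a pop, the value of its stack is within $1/10$ of $0$ or of $1/2$, so the comparison with $1/4$ selects $a$. By induction the trajectory follows $w_\infty$, and $\norm{x_k}\ge2^k\norm{x_0+b}\ge2^k$.
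\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(1) Otherwise, given $z$, we run the algorithm in parallel on all rational $\varepsilon_z$-perturbations of $P_z$, restricted to the linear ones in the case of stability. Its first answer decides whether the machine halts.

(2) For given $z$ and $k$, the existence of a linear $\varepsilon_z$-perturbation with a trajectory such that $x_k=\lambda x_0\ne0$ and $\lambda>1$ is a first-order sentence over the reals. It is decidable by Tarski's theorem, and it implies that the machine does not halt. Non-halting is not recursively enumerable. So, for some non-halting $z$, these sentences are false for all $k$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{nocert}]
Modify $P_z$ as follows. Take for $g$ a negative power of $\Gamma$ such that $\norm{A_a}\le1/4$, replace the absorbing law by $x\mapsto2h(x)o$, and increase $L'$ accordingly. For linear perturbations, the preceding analysis of the leaves visited does not depend on these gains. If the machine does not halt, the trajectories from $X^0$ stay in active leaves and satisfy $\norm{x_k}\le2^{-k}\norm{x_0}$. If it halts, they enter $D\setminus\{0\}$ and diverge.

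For given $z$ and $n$, consider the statement that some linear $\varepsilon_z$-perturbation has a bounded inductive invariant defined by a Boolean combination of $n$ real polynomial inequalities of degree at most $n$. It is decidable by Tarski's theorem, and it implies non-halting. As above, there is a non-halting $z$ for which it is false for all $n$.

Finally, a feasible point of Problem (PSD), on any polyhedral partition, defines a piecewise quadratic function with a bounded sublevel set which contains $X^0$ and is mapped into itself~\cite[Section 3]{Adje}. This set would be a bounded semialgebraic inductive invariant.
\end{proof}

\section{Conclusion and Future Works}
We have shown that the undecidability of stability for piecewise linear systems, and of boundedness for piecewise affine systems, does not depend on exact coefficients. In dimension $512$, every sound method fails on an open set. A completeness theorem for repartitioning therefore needs a structural assumption, or a tolerance to noise; genericity of the coefficients is not enough.

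Our systems are discontinuous and have a very large number of cells, and we have not tried to minimize the dimension. We do not know what happens for continuous systems or in the plane. We have proved Th.~\ref{nocert} only for perturbations which keep offsets and thresholds at zero. Extending it to all affine perturbations would require a computation which stays in a bounded region, where offsets are no longer negligible.

\section*{Appendix}
We prove here the two algebraic propositions of Section~\ref{cancel}.

\begin{proof}[Proof of Prop.~\ref{frames}]
Frames form a monoid, and $\phi(gg')=\phi(g)\phi(g')$. Let $\mathcal S$ be the submonoid of frames without $T_*$ and $\bar T_*$. It contains the pushes, $F$ and the words $\kappa T_{kl}$. The algebra spanned by $\phi(\mathcal S)$ is finite-dimensional, so it contains $\phi(\kappa)^{-1}$. It thus contains the $\phi(T_{kl})$ and their logarithms, which are nonzero multiples of $\operatorname{ad}E_{kl}$. The adjoint representation is absolutely irreducible, so by Burnside's theorem $\phi(\mathcal S)$ spans $\End(\sfr)$.

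The frame $g=\kappa p_{1,0}F$ has the matrix $\operatorname{diag}(1,-\frac1{256},\frac1{16},\ldots,\frac1{16})$. So $-256$ is a simple and strictly dominant eigenvalue of $\phi(g)$, and $256^{-n}\phi(g)^n$ has two opposite nonzero limit points. Let $\mathcal C$ be the closed convex cone generated by $\phi(\mathcal S)$. The subspace $\mathcal C\cap-\mathcal C$ is nonzero and stable under multiplication by $\phi(\mathcal S)$ on both sides. It is therefore an ideal, equal to $\End(\sfr)$.

A dense convex cone is the whole space. Hence $-I$ is a nonnegative combination of elements of $\phi(\mathcal S)$. These are rational, so the coefficients can be taken rational. Clearing denominators expresses some $-nI$ as a sum of such elements. Adding $n-1$ copies of $\phi(\emptyset)=I$ expresses $-I$ in this way. Consequently the finite sums of maps $\phi(g)$, over all frames, form a ring $\mathcal R$.

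Let $\mathcal Z$ be the ring of integer endomorphisms of $\sfr$. Since $\phi(\mathcal S)$ spans, $\mathcal R$ contains $N_0\mathcal Z$ for a positive integer $N_0$ independent of $M$. The differences $\phi(g)-\phi(g')$ generate additively an ideal $\mathcal I$ of $\mathcal R$. It contains $\phi(\kappa T_*)-\phi(\kappa\bar T_*)=\Phi/M$, where
\[
\Phi(E)=\tfrac1{50}\,\phi(\kappa)(EE_{10}-E_{10}E)
\]
is rational, nonzero and independent of $M$. Multiplying on both sides by $N_0$ times matrix units, we get $\mathcal I\supseteq(N_1/M)\mathcal Z$ for a positive integer $N_1$ independent of $M$. Take $M$ divisible by $N_1^2$. Then $\mathcal I\supseteq(N_1/M)^{2n}\mathcal Z\supseteq M^{-n}\mathcal Z$ for all $n\ge1$, which proves (1). In particular, $I$ is a sum of differences $\phi(g)-\phi(g')$. Subtracting this sum from $\phi(\emptyset)$ proves (2).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{rigid}]
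Here products are matrix products. Consider the following relations:
\begin{itemize}
\item $\bar cc=I$ for each base label $c$;
\item $T_{kl}$ and $T_{mn}$ commute when $l\ne m$ and $k\ne n$;
\item for distinct $k,l,m$, the matrix $Q=T_{kl}T_{lm}T_{kl}^{-1}T_{lm}^{-1}$ commutes with $T_{kl}$ and $T_{lm}$, and $Q^{100}=T_{km}$;
\item $DT_{kl}^{16}D^{-1}=T_{kl}^{16d_k/d_l}$ when $D=\operatorname{diag}(d_0,\ldots,d_7)$ is $F$ or some $p_{i,0}$; the exponent is an integer;
\item $p_{k,1}=T_{k0}^{50}p_{k,0}$.
\end{itemize}
Turn each relation into a word $w$ which applies one side and then undoes the other. Along $w$, the vector $(1,0,\ldots,0)$ stays in the interior of $K$. So, for large $n$, all the words $\kappa^nw\bar\kappa^n$ are frames. We take these frames together with $\kappa^n\bar\kappa^n$. If their errors vanish, then $\hat e(w)=0$ for each $w$. This means that the matrices $\tilde c=c(I+\eta\hat e_c)$ satisfy all the relations over the ring $\rr[\eta]/(\eta^2)$.

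The matrices $\tilde T_{kl}-I$ are nilpotent, so $L_{kl}=100\log\tilde T_{kl}$ is given by a finite series, and $L_{kl}=E_{kl}$ modulo $\eta$. The second relation gives $[L_{kl},L_{mn}]=0$ for $l\ne m$ and $k\ne n$. By the third, conjugation by $\tilde T_{kl}$ fixes $\log\tilde Q$ and adds $\log\tilde Q$ to $\log\tilde T_{lm}$. Taking the logarithm of this conjugation gives $[\log\tilde T_{kl},\log\tilde T_{lm}]=\log\tilde Q$. Since $\tilde Q^{100}=\tilde T_{km}$, we obtain $[L_{kl},L_{lm}]=L_{km}$ for distinct $k,l,m$.

These two families of bracket relations are Steinberg's presentation of the real Lie algebra $\mathfrak{sl}_8$; see~\cite{KL}. So $E_{kl}\mapsto L_{kl}$ extends to a Lie algebra homomorphism, whose coefficient of $\eta$ is a derivation from $\mathfrak{sl}_8$ to $\mathfrak{gl}_8$. By Whitehead's lemma, every derivation from a semisimple Lie algebra to a finite-dimensional module is inner. After conjugating by $I+\eta v$ for a suitable $v\in\sfr$, we may thus assume that $\tilde T_{kl}=T_{kl}$ for all $k,l$.

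The fourth relation now shows that the error of each $D$ commutes with all $T_{kl}^{16}$. It is scalar and traceless, hence zero. The fifth and first relations show that the other errors vanish too. Undoing the conjugation gives the stated form, up to the sign of $v$.
\end{proof}

\end{document}
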